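# THE BEST RANK-ONE APPROXIMATION RATIO OF REAL TENSOR SPACES OF ARBITRARY ORDER: AN IMPROVED LOWER BOUND AND FAMILIES OF EXACT VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi proved that the best rank-one approximation ratio of the space of real $n_1\times\cdots\times n_m$ tensors, $n_1\le\cdots\le n_m$, is at least $1/\sqrt{n_1\cdots n_{m-1}}$, and asked for its exact value. We give an explicit lower bound for every real format. It is never smaller than Qi's, and it is larger exactly when the Hopf–Stiefel parity condition fails. We then determine the ratio, in every order, when all but two dimensions are at most 4, and when all dimensions are at most 8 and at most two of them equal 5 or 6. In these cases it is $1/\sqrt N$, where $N$ counts the tuples $(i_1,\dots,i_m)$, $0\le i_j<n_j$, whose binary sum without carries is zero. Apart from one subfamily, $N$ is also the maximal orthogonal rank of these spaces.

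**Key words.** tensors, best rank-one approximation ratio, orthogonal rank, Stiefel–Whitney classes, octonions

## 1. Introduction.

Greedy methods for tensor approximation subtract one rank-one term at a time. Their guaranteed progress is governed by the least quotient of the spectral norm and the Frobenius norm on the tensor space. Qi [11] named this quotient the best rank-one approximation ratio. For real $n_1\times\cdots\times n_m$ tensors with $n_1\le\cdots\le n_m$, Theorem 3.1 of [11] states that

$$\mathrm{App}(n_1,\dots,n_m)\ge\frac1{\sqrt{n_1\cdots n_{m-1}}}.\tag{1.1}$$

The exact value for $m\ge3$ was left there as an open question.

Li, Nakatsukasa, Soma, and Uschmajew [8] showed that (1.1) is an equality exactly when the space contains an orthogonal tensor. For $n\times\cdots\times n$ tensors of order at least three, this means $n=1,2,4,8$. In general (1.1) is sharp up to a factor $10\sqrt{m\ln m}$ [6]. Explicit gaps for tensors with entries $\pm1$ are given in [10].

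Some further exact values are known in order three. Kühn and Peetre [7] treated all formats with dimensions at most 4 except $3\times3\times3$. Kong and Meng [5] found $\mathrm{App}(2,n,n)=1/\sqrt{2n-1}$ for odd $n$. Agrachev, Kozhasov, and Uschmajew [1] proved $\mathrm{App}(3,3,3)=1/\sqrt7$. The last two papers proceed by bounding the orthogonal rank, and they are the closest to ours. Slicing carries such results to higher orders, but it need not preserve sharpness. For fifth order tensors of dimension 3, it gives the lower bound $1/\sqrt{63}$, whereas we will see that the ratio is $1/\sqrt{61}$.

Our aim is an argument that can be repeated for any number of factors. We remove the factors one by one and keep track of a single cohomology relation. The starting relation is the one used by Hopf [4] and Stiefel [12] for nonsingular bilinear maps. Section 2 sets this up.

In section 3, we prove a lower bound for every real format and determine when it is larger than (1.1). In section 4, we obtain another bound when two dimensions are equal and congruent to 2 modulo 4. In section 5, we deduce the main result, Theorem 5.4. It gives the exact ratio, in every order, for three families of real formats:

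(a) all but two dimensions are at most 4;

(b) all dimensions are at most 8, and at most two of them equal 5 or 6;

(c) all but two dimensions lie in $\{1,2,3,4,7,8\}$, and the remaining two, $p\le q$, satisfy $p\equiv1$ or $q\equiv7\pmod 8$.

Section 6 lists examples. Section 7 describes what remains open, including the formats $5\times\cdots\times5$ and $6\times\cdots\times6$ of general order.

## 2. General discussion.

Let $\mathbf n=(n_1,\dots,n_k)$ be a list of positive integers, possibly empty. Put $\Pi(\mathbf n)=n_1\cdots n_k$ and $\mathbb V(\mathbf n)=\bigotimes_j\mathbb R^{n_j}$. For $\mathcal A\in\mathbb V(\mathbf n)$, let $\|\mathcal A\|$ be the Frobenius norm, and define

$$\sigma(\mathcal A)=\max_{|x^{(1)}|=\cdots=|x^{(k)}|=1}|\langle\mathcal A,x^{(1)}\otimes\cdots\otimes x^{(k)}\rangle|,\qquad \mathrm{App}(\mathbf n)=\min_{\mathcal A\ne0}\frac{\sigma(\mathcal A)}{\|\mathcal A\|}.$$

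Subtracting a best rank-one approximation lowers $\|\mathcal A\|^2$ by $\sigma(\mathcal A)^2$. Thus $\sqrt{1-\mathrm{App}(\mathbf n)^2}$ is the worst contraction factor of one greedy rank-one update [11].

The *orthogonal rank* of $\mathcal A$ is the least number of pairwise orthogonal rank-one tensors with sum $\mathcal A$. Let $r_\perp(\mathbf n)$ be its maximum on $\mathbb V(\mathbf n)$. Each term $\mathcal B$ of such a sum satisfies $\|\mathcal B\|=\langle\mathcal A,\mathcal B\rangle/\|\mathcal B\|\le\sigma(\mathcal A)$. This gives the known inequality [5], [8]

$$\mathrm{App}(\mathbf n)^{-2}\le r_\perp(\mathbf n).\tag{2.1}$$

Cohomology is singular cohomology with coefficients in $\mathbb F_2$. We use the following standard facts [3], [9].

(T1) For any space $X$, we have $H^*(X\times\mathbb{RP}^{n-1})=H^*(X)[t]/(t^n)$, where $t$ is the first Stiefel–Whitney class $w_1$ of the tautological line bundle.

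(T2) If open sets $U_1,\dots,U_s$ cover $X$ and $\alpha_i\in H^*(X)$ vanishes on $U_i$, then $\alpha_1\cdots\alpha_s=0$. This is the Lusternik–Schnirelmann cup product argument.

(T3) The class $w_1$ is additive under tensor products of line bundles. For a line bundle, it vanishes on the set where a given section is nonzero. A vector bundle over a circle is orientable exactly when $w_1=0$.

(T4) Let $E$ be a vector bundle of rank $r$ over a compact manifold $X$, and let $t$ be the tautological class on its projectivization. The cohomology of the projectivization is free over $H^*(X)$ on $1,t,\dots,t^{r-1}$, and $t^r=\sum_{i=1}^r w_i(E)t^{r-i}$.

Let $P(\mathbf n)=\prod_j\mathbb{RP}^{n_j-1}$. Its points are represented by lists $x=(x^{(1)},\dots,x^{(k)})$ of unit vectors. Let $t_j$ be the tautological class of the $j$th factor, and put $w=t_1+\cdots+t_k$. For $d\ge1$, an open set $U\subseteq P(\mathbf n)$ has *height at most $d$* if $w^d$ vanishes on $U$.

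A *product basis* is an orthonormal basis of $\mathbb V(\mathbf n)$ consisting of rank-one tensors. We regard its members as points of $P(\mathbf n)$.

A function on $P(\mathbf n)$ is *multiquadratic* if it has the form $f(x)=\langle\xi,G\xi\rangle$, where $\xi=\bigotimes_jx^{(j)}$ and $G$ is symmetric. Constants are multiquadratic. The sum of $f$ over any product basis equals $\operatorname{tr}G$, and we denote it by $\operatorname{tr}f$. Summing over an orthonormal basis of only one factor gives a *partial trace*. It is multiquadratic in the other factors, does not depend on the basis, and has the same trace as $f$.

We study two quantities.

- $R(\mathbf n;d)$ is the least integer $R$ such that every open set of height at most $d$ contains at most $R$ members of some product basis.
- $M(\mathbf n;d)$ is the supremum of $\operatorname{tr}f$ over multiquadratic $f\le1$ for which $\{f>0\}$ has height at most $d$. Negative values of $f$ are allowed.

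Neither depends on the ordering of $\mathbf n$, and

$$M(\mathbf n;d)\le R(\mathbf n;d)\le\Pi(\mathbf n).\tag{2.2}$$

**PROPOSITION 2.1.** *We have $\mathrm{App}(\mathbf n,d)^{-2}\le M(\mathbf n;d)$ and $r_\perp(\mathbf n,d)\le R(\mathbf n;d)$.*

*Proof.* Let $\mathcal A\in\mathbb V(\mathbf n,d)$ have $\sigma(\mathcal A)=1$. Let $\mathcal A(x)\in\mathbb R^d$ be its contraction with $x^{(1)},\dots,x^{(k)}$. Then $f(x)=|\mathcal A(x)|^2$ is multiquadratic, $f\le1$, and $\operatorname{tr}f=\|\mathcal A\|^2$.

Each coordinate of $\mathcal A(x)$ is a section of the dual of the tensor product of the tautological line bundles. By (T3), $\{f>0\}$ is a union of $d$ open sets on which $w$ vanishes. By (T2), it has height at most $d$. This proves the first inequality.

For any product basis, $\mathcal A$ is the sum of the pairwise orthogonal tensors $x^{(1)}\otimes\cdots\otimes x^{(k)}\otimes\mathcal A(x)$ over its members $x$. Only members in $\{f>0\}$ contribute. This proves the second inequality. □

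## 3. A general real tensor space.

For integers $1\le p\le q$, define

$$p*q=q*p=\min\Big\{k:\ q-p+1\le k\le q,\ \binom qk\text{ is odd}\Big\}.$$

The following lemma removes one factor.

**LEMMA 3.1.** *Let $X$ be a space, $w\in H^1(X)$, and $n,d\ge1$. Let $U\subseteq X\times\mathbb{RP}^{n-1}$ be an open set on which $(w+t)^d$ vanishes. Put $p=\min\{n,d\}$ and $U_x=\{y:(x,y)\in U\}$. There is an open set $U'\subseteq X$ with the following properties.*

(i) *For every $x\in X$, some orthonormal basis of $\mathbb R^n$ has at most $p$ members in $U_x$. If $x\notin U'$, then some orthonormal basis has at most $p-1$.*

(ii) *The class $w^{n*d}$ vanishes on $U'$.*

*Proof.* Put $r=n-p+1$. Let $U'$ consist of those $x$ for which every family of $r$ orthonormal vectors has a member in $U_x$. The complement of $U'$ is the projection of a closed subset of the product of $X$ and a compact Stiefel manifold. Hence $U'$ is open.

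If $x\notin U'$, choose $r$ orthonormal vectors outside $U_x$ and complete them to an orthonormal basis. At most $n-r=p-1$ members lie in $U_x$.

The first assertion of (i) is trivial for $n\le d$. Suppose $n>d$. Every subspace of dimension greater than $d$ contains a unit vector outside $U_x$, since $t^d$ is nonzero on its projective space. We can therefore choose $n-d$ orthonormal vectors outside $U_x$, one after another. This proves (i).

For (ii), suppose first that $n\le d$. Then $r=1$, so $U'\times\mathbb{RP}^{n-1}\subseteq U$. By (T1), the coefficients of $1,t,\dots,t^{n-1}$ in $(w+t)^d$ vanish in $H^*(U')$. Thus $\binom dkw^k=0$ for $d-n+1\le k\le d$, which gives (ii).

Suppose now that $n>d$. Consider $Z=U'\times(\mathbb{RP}^{n-1})^r$, with points $(x,y_1,\dots,y_r)$ and tautological classes $t_1,\dots,t_r$. Put $u_i=w+t_i$. By the definition of $U'$, the open sets

$$\{y_i\in U_x\}\quad(1\le i\le r),\qquad\{\langle y_i,y_j\rangle\ne0\}\quad(1\le i<j\le r)$$

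cover $Z$. On a set of the first kind, $u_i^d$ vanishes. On a set of the second kind, $u_i+u_j=t_i+t_j$ vanishes by (T3). Since $d+r-1=n$, (T2) and the Vandermonde expansion give

$$0=\prod_iu_i^d\prod_{i<j}(u_i+u_j)=\sum_{\pi\in S_r}u_{\pi(1)}^d\,u_{\pi(2)}^{d+1}\cdots u_{\pi(r)}^{n}.\tag{3.1}$$

By (T1) and the substitution $t_i=u_i+w$, the monomials in $u_1,\dots,u_r$ with all exponents below $n$ form a basis of $H^*(Z)$ over $H^*(U')$. The relation $t_i^n=0$ becomes

$$u_i^n=\sum_{k=1}^n\binom nkw^ku_i^{n-k}.$$

Use it to rewrite the last factor of each term of (3.1). Fix $k$ with $n-d+1\le k\le n$, and consider the basis monomial

$$u_1^d\,u_2^{d+1}\cdots u_{r-1}^{n-1}\,u_r^{n-k}.$$

Since $n-k<d$, it can arise only from a term with $\pi(r)=r$. The other exponents then force $\pi$ to be the identity. Its coefficient is therefore $\binom nkw^k$, which must vanish. This gives (ii). □

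**LEMMA 3.2.** *Let $F$ stand for either $M$ or $R$. For all $\mathbf n$ and all $l,d\ge1$,*

$$F(\mathbf n,l;d)\le(\min\{l,d\}-1)\,\Pi(\mathbf n)+F(\mathbf n;l*d).\tag{3.2}$$

*In particular,*

$$F(\mathbf n,l;d)\le\min\{l,d\}\,\Pi(\mathbf n).\tag{3.3}$$

*Proof.* Let $U\subseteq P(\mathbf n,l)$ have height at most $d$. Apply Lemma 3.1 with $X=P(\mathbf n)$ and $p=\min\{l,d\}$.

For $F=R$, choose a product basis of $\mathbb V(\mathbf n)$ with at most $R(\mathbf n;l*d)$ members in $U'$. Over each member $x$, take the basis of $\mathbb R^l$ given by part (i) of the lemma. Together these form a product basis of $\mathbb V(\mathbf n,l)$ with at most $(p-1)\Pi(\mathbf n)+R(\mathbf n;l*d)$ members in $U$.

For $F=M$, let $U=\{f>0\}$, where $f\le1$ is multiquadratic. Let $\bar f$ be its partial trace over $\mathbb R^l$. By part (i), $\bar f\le p$ everywhere, and $\bar f\le p-1$ outside $U'$. Hence $g=\bar f-(p-1)$ satisfies $g\le1$ and $\{g>0\}\subseteq U'$. It follows that

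$$\operatorname{tr}f-(p-1)\Pi(\mathbf n)=\operatorname{tr}g\le M(\mathbf n;l*d).$$

Finally, (3.3) follows from (3.2) and (2.2). □

**THEOREM 3.3.** *Let $m\ge2$, and let $n_1,\dots,n_m$ be positive integers in any order. Put $d_m=n_m$ and $d_j=n_j*d_{j+1}$ for $j=m-1,\dots,1$. Let*

$$B=1+\sum_{j=1}^{m-1}\big(\min\{n_j,d_{j+1}\}-1\big)\,n_1\cdots n_{j-1}.$$

*Every real $n_1\times\cdots\times n_m$ tensor has orthogonal rank at most $B$, and*

$$\mathrm{App}(n_1,\dots,n_m)\ge\frac1{\sqrt B}.$$

*Moreover, $B\le n_1\cdots n_{m-1}$, with equality if and only if the Hopf–Stiefel condition holds:*

$$(t_1+\cdots+t_{m-1})^{n_m}=0\quad\text{in }\mathbb F_2[t_1,\dots,t_{m-1}]/(t_1^{n_1},\dots,t_{m-1}^{n_{m-1}}).\tag{3.4}$$

*Proof.* Apply (3.2) successively to $n_{m-1},\dots,n_1$, and use (2.2) for the empty list. This gives $R(n_1,\dots,n_{m-1};n_m)\le B$. Proposition 2.1 and (2.1) yield the first two assertions.

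If each minimum in $B$ is replaced by $n_j$, the expression telescopes to $n_1\cdots n_{m-1}$. Thus $B\le n_1\cdots n_{m-1}$, with equality exactly when $n_j\le d_{j+1}$ for all $j<m$.

Put $v_j=t_1+\cdots+t_j$ and $v_0=0$. If $n_j>d_{j+1}$, then $v_j^{d_{j+1}}$ contains the nonzero monomial $t_j^{d_{j+1}}$. If $n_j\le d_{j+1}$, expansion in powers of $t_j$ shows that $v_j^{d_{j+1}}=0$ if and only if $v_{j-1}^{d_j}=0$. By induction, (3.4) holds exactly when $n_j\le d_{j+1}$ for all $j<m$. □

**COROLLARY 3.4.** *Let $n$ be odd. For real $n\times\cdots\times n$ tensors of order $m\ge2$,*

$$\mathrm{App}(n,\dots,n)\ge\begin{cases}\sqrt{(n+1)/(n^m+1)},&m\text{ odd},\\[2pt]\sqrt{(n+1)/(n^m+n)},&m\text{ even}.\end{cases}$$

*Proof.* We have $n*n=1$ and $n*1=n$. Hence $B=1+(n-1)(n^{m-2}+n^{m-4}+\cdots)$, where the sum runs over nonnegative exponents. □

For large $n$, this gain over (1.1) is small. For $n=3$ and $n=7$, section 5 shows that it is the whole gain, for every $m$.

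## 4. A tensor space with two equal dimensions congruent to 2 modulo 4.

One case of family (a) is not settled by (3.2). We handle it by following the orientation of a plane along a loop.

**LEMMA 4.1.** *Let $h_\tau$, $\tau\in S^1$, be a continuous family of quadratic forms on $\mathbb R^l$, each with at least $k$ positive eigenvalues. There is a continuous family of $k$-dimensional subspaces $E_\tau$, $\tau\in S^1$, such that $h_\tau$ is positive definite on $E_\tau$.*

*Proof.* For a single form $h$, the $k$-dimensional subspaces on which $h$ is positive definite form a path connected set. To see this, write $\mathbb R^l=E_+\oplus E_+^\perp$, where $E_+$ is the sum of the positive eigenspaces. For $0\le s\le1$, the map $(u,v)\mapsto(u,sv)$ does not decrease $h$. It is therefore injective on such a subspace and keeps $h$ positive definite on the image. At $s=0$ the image lies in the Grassmannian of $E_+$, which is path connected.

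Divide $S^1$ into finitely many closed arcs, on each of which a constant subspace works. At a dividing point $\tau_0$, join the two adjacent choices by a path of subspaces on which $h_{\tau_0}$ is positive definite. By compactness, the whole path works for every $h_\tau$ with $\tau$ near $\tau_0$. Traverse it during a short interval around $\tau_0$. □

Define $\delta(\mathbf n)=0$ if some $n_j\ge4$. Otherwise, define $\delta(\mathbf n)=2^a$, where $a$ is the number of indices with $n_j=2$.

**THEOREM 4.2.** *Let $p\equiv2\pmod4$. For every list $\mathbf n$,*

$$\mathrm{App}(\mathbf n,p,p)^{-2}\le M(\mathbf n,p;p)\le(p-1)\Pi(\mathbf n)+\delta(\mathbf n).$$

*Proof.* The first inequality is Proposition 2.1.

Let $g$ be a multiquadratic function. Choose one factor, a two-dimensional subspace $Y$ of that factor, and values $x$ of the other arguments. Write $g(x,Y)$ for the trace of the quadratic form $g(x,\cdot)$ on $Y$. Call $g$ *orienting* if, for each factor and each loop $(x_\tau,Y_\tau)$ along which $g(x_\tau,Y_\tau)>0$, the planes $Y_\tau$ form an orientable bundle over $S^1$.

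Now let $f\le1$ be multiquadratic on $P(\mathbf n,p)$, with $\{f>0\}$ of height at most $p$. Let $\bar f$ be its partial trace over $\mathbb R^p$, and put $g=\bar f-(p-1)$. Then $g\le1$. We must show that $\operatorname{tr}g\le\delta(\mathbf n)$.

*Step 1. The function $g$ is orienting.* Take a loop with $g(x_\tau,Y_\tau)>0$. Consider the quadratic forms on $\mathbb R^p$ given on unit vectors by

$$h_\tau(z)=f(x_\tau,Y_\tau,z)-1.$$

Their eigenvalues are at most 1, and

$$\operatorname{tr}h_\tau=g(x_\tau,Y_\tau)+2(p-1)-p>p-2.$$

Hence each has at least $p-1$ positive eigenvalues. Lemma 4.1 gives a loop of hyperplanes $E_\tau\subset\mathbb R^p$ on which they are positive definite.

Let $z\in E_\tau$ be a unit vector, and let $y,y'$ be any orthonormal basis of $Y_\tau$. Then

$$f(x_\tau,y,z)=f(x_\tau,Y_\tau,z)-f(x_\tau,y',z)>1-1=0.$$

Thus $(\tau,[y],[z])\mapsto(x_\tau,[y],[z])$ maps

$$Z=\{(\tau,[y],[z]):\ \tau\in S^1,\ y\in Y_\tau,\ z\in E_\tau,\ |y|=|z|=1\}$$

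into $\{f>0\}$.

Let $s$ and $t$ be the tautological classes of $[y]$ and $[z]$ on $Z$. Let $e\in H^1(S^1)$ be the class $w_1$ of the bundle $(Y_\tau)$. By two applications of (T4), $H^*(Z)$ is free over $H^*(S^1)$ on the monomials $s^it^j$ with $0\le i\le1$ and $0\le j\le p-2$, and $s^2=es$. Also $t^p=0$, since $t$ is pulled back from $\mathbb{RP}^{p-1}$.

The class $w$ pulls back to $c+s+t$ for some $c\in H^1(S^1)$. We have $c^2=e^2=0$, and $p/2$ is odd. Therefore

$$0=(c+s+t)^p=(es+t^2)^{p/2}=e\,s\,t^{p-2}.$$

It follows that $e=0$, as required.

*Step 2. A partial trace of an orienting function is orienting.* Let $g_1$ be orienting, and suppose that a partial trace $\bar g_1$ satisfies $\bar g_1(x_\tau,Y_\tau)>0$ along a loop. The quadratic forms $v\mapsto g_1(x_\tau,v,Y_\tau)$ on the removed factor have positive trace. Lemma 4.1 with $k=1$ gives a loop of lines $[v_\tau]$ with $g_1(x_\tau,v_\tau,Y_\tau)>0$. Hence $(Y_\tau)$ is orientable.

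*Step 3. The trace estimate.* Fix all arguments of an orienting function except one, whose dimension is at least 3. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the resulting quadratic form, with orthonormal eigenvectors $v_1,v_2,\dots$. The planes

$$\operatorname{span}\{v_1,\ v_2\cos\theta+v_3\sin\theta\},\qquad0\le\theta\le\pi,$$

form a loop whose bundle is not orientable. The trace on each plane is at least $\lambda_1+\lambda_3$. Consequently,

$$\lambda_1+\lambda_3\le0.$$

If the dimension is 3, the trace of the form is thus at most $\lambda_2$. If the dimension is at least 4, then also $\lambda_2+\lambda_4\le0$, and $\lambda_i\le\lambda_3\le0$ for $i\ge5$. The trace is then at most 0.

Hence $\operatorname{tr}g\le0$ if some $n_j\ge4$. Otherwise, take partial traces of $g$ over its three-dimensional factors, one at a time. By Step 2 and the preceding paragraph, each resulting function is orienting and at most 1. The remaining dimensions have product $2^a$, so $\operatorname{tr}g\le2^a$. □

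## 5. Tensor spaces with exact ratios.

Write $i\oplus j$ for the binary sum of nonnegative integers without carries. Define

$$N(n_1,\dots,n_m)=\#\{(i_1,\dots,i_m):\ 0\le i_j<n_j,\ i_1\oplus\cdots\oplus i_m=0\}.$$

The extremal tensors come from octonion multiplication. The use of quaternion and octonion multiplication in this problem goes back to [7], [8].

**PROPOSITION 5.1.** *If all entries of $\mathbf n$ are at most 8, then $\mathrm{App}(\mathbf n,p,q)^{-2}\ge N(\mathbf n,p,q)$ for all $p,q\ge1$.*

*Proof.* The octonions $\mathbb O$ satisfy $|xy|=|x||y|$. The Cayley–Dickson construction [2] gives an orthonormal basis $e_0,\dots,e_7$ with $e_ie_j=\pm e_{i\oplus j}$. Identify $\mathbb R^{n_j}$ with the span of its first $n_j$ members.

Choose $s$ with $8s\ge\max\{p,q\}$. Index the standard basis of $\mathbb O^s$ by $8b+i$, where $0\le b<s$ is the position and $e_i$ is the entry. Identify $\mathbb R^p$ and $\mathbb R^q$ with the spans of the first $p$ and $q$ basis vectors. Let $\mathbb O$ act on $\mathbb O^s$ by left multiplication in each position. Define $\mathcal A$ by the multilinear form

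$$(x^{(1)},\dots,x^{(k)},y,z)\mapsto\big\langle x^{(1)}(x^{(2)}(\cdots(x^{(k)}y)\cdots)),\,z\big\rangle.$$

Then $\sigma(\mathcal A)\le1$. An entry of $\mathcal A$ is $\pm1$ if its indices have $\oplus$-sum zero, and is 0 otherwise. Hence $\|\mathcal A\|^2=N(\mathbf n,p,q)$. □

In the cases we need, $N$ satisfies the estimates of sections 3 and 4 with equality.

**LEMMA 5.2.** *Let $K$ be a power of two, let all entries of $\mathbf n$ be at most $K$, and let $1\le p\le q$.*

(i) *If $[p,q]$ contains a multiple of $K$, then $N(\mathbf n,p,q)=p\,\Pi(\mathbf n)$.*

(ii) *If $[p,q]$ contains no multiple of $K$, and $p\equiv1$ or $q\equiv-1\pmod K$, then $p*q=q-p+1$ and*

$$N(\mathbf n,p,q)=(p-1)\Pi(\mathbf n)+N(\mathbf n,p*q).$$

(iii) *If $K=4$ and $p=q\equiv2\pmod4$, then $N(\mathbf n,p,q)=(p-1)\Pi(\mathbf n)+\delta(\mathbf n)$.*

*Proof.* For $\mathbf i=(i_1,\dots,i_k)$ with $0\le i_j<n_j$, put $a(\mathbf i)=i_1\oplus\cdots\oplus i_k$. Then $0\le a(\mathbf i)<K$. For $0\le a<K$, put $c(a)=\#\{0\le j<p:\ j\oplus a<q\}$. We have

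$$N(\mathbf n,p,q)=\sum_{\mathbf i}c(a(\mathbf i)),\qquad N(\mathbf n,d)=\#\{\mathbf i:\ a(\mathbf i)<d\}.$$

The map $j\mapsto j\oplus a$ permutes each block $[Kb,Kb+K)$. Under the hypothesis of (i), this gives $c(a)=p$.

In the other cases, write $p=Kb+r$ and $q=Kb+s$ with $1\le r\le s<K$. Then

$$c(a)=Kb+\#\{0\le j<r:\ j\oplus a<s\}.$$

If $r=1$, the last count is 1 for $a<s$ and 0 otherwise. If $s=K-1$, only $j=K-1-a$ can be excluded, so the count is $r$ for $a<K-r$ and $r-1$ otherwise. In both cases, $c(a)=p$ for $a<q-p+1$, and $c(a)=p-1$ otherwise. Also, every nonzero binary digit of $q-p+1$ occurs in $q$. By Lucas's theorem, $\binom q{q-p+1}$ is odd. This proves (ii).

In (iii), we have $c(a)=p-1+\chi(a)$ with $\chi(a)=(-1)^{\lfloor a/2\rfloor}$. Since $\chi(a\oplus a')=\chi(a)\chi(a')$,

$$\sum_{\mathbf i}\chi(a(\mathbf i))=\prod_j\sum_{i=0}^{n_j-1}\chi(i).$$

The inner sum is $1,2,1,0$ for $n_j=1,2,3,4$, respectively. The product is therefore $\delta(\mathbf n)$. □

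**LEMMA 5.3.** *If every entry of $\mathbf n$ is a power of two or one less than a power of two, then $R(\mathbf n;d)\le N(\mathbf n,d)$ for all $d\ge1$.*

*Proof.* We use induction on the length of $\mathbf n$. For the empty list, both sides are 1.

Otherwise, write $\mathbf n=(\mathbf n',l)$ with $l$ a largest entry. Let $K$ be the least power of two with $K\ge l$. Then $l=K$ or $l=K-1$. Put $p=\min\{l,d\}$ and $q=\max\{l,d\}$. Either $K\in[p,q]$ or $q=K-1$.

In the first case, use (3.3) and Lemma 5.2(i). In the second, (3.2), the induction hypothesis, and Lemma 5.2(ii) give

$$R(\mathbf n;d)\le(p-1)\Pi(\mathbf n')+N(\mathbf n',p*q)=N(\mathbf n,d).\qquad\square$$

**THEOREM 5.4.** *Let $\mathbf n$ be a list of any length with entries in $\{1,2,3,4,7,8\}$, and let $1\le p\le q$. Assume at least one of the following:*

(a) *all entries of $\mathbf n$ are at most 4;*

(b) $q\le8$;

(c) $p\equiv1\pmod8$ *or* $q\equiv7\pmod8$.

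*Then the real tensor space $\mathbb V(\mathbf n,p,q)$ satisfies*

$$\mathrm{App}(\mathbf n,p,q)=\frac1{\sqrt{N(\mathbf n,p,q)}}.$$

*If in addition $p\ne q$ or $p\not\equiv2\pmod4$, then its maximal orthogonal rank is $N(\mathbf n,p,q)$.*

*Proof.* Let $F=M$ if $p=q\equiv2\pmod4$, and let $F=R$ otherwise. By Propositions 2.1 and 5.1 and by (2.1), it suffices to prove

$$F(\mathbf n,p;q)\le N(\mathbf n,p,q).\tag{5.1}$$

Take $K=4$ under (a) and $K=8$ under (c). If $[p,q]$ contains a multiple of $K$, then (5.1) follows from (3.3) and Lemma 5.2(i). If it does not, and $p\equiv1$ or $q\equiv-1\pmod K$, then (5.1) follows from (3.2), Lemma 5.3, and Lemma 5.2(ii). This settles (c). Under (a), only $p=q\equiv2\pmod4$ remains. There (5.1) follows from Theorem 4.2 and Lemma 5.2(iii).

Now assume (b). If one of $p,q$ lies in $\{1,2,3,4,7,8\}$, append it to $\mathbf n$ and apply Lemma 5.3 with the other as $d$. This gives $r_\perp(\mathbf n,p,q)\le N(\mathbf n,p,q)$, and both conclusions follow. We may thus assume $p,q\in\{5,6\}$.

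If $\mathbf n$ has an entry 8, write $\mathbf n=(\mathbf n',8)$. By (3.3) and Lemma 5.2(i) with $K=8$,

$$F(\mathbf n',p,8;q)\le q\,\Pi(\mathbf n',p)=N(\mathbf n',p,q,8).$$

Suppose that $\mathbf n$ has no entry 8. For $1\le d\le7$ and any list $\mathbf n'$ with entries at most 8, (3.2) and Lemma 5.2(ii) give

$$F(\mathbf n',p,7;d)-N(\mathbf n',p,7,d)\le F(\mathbf n',p;8-d)-N(\mathbf n',p,8-d).$$

Starting with $d=q$, use this inequality to remove every entry 7. This reduces (5.1) to

$$F(\mathbf n'',p;d)\le N(\mathbf n'',p,d),$$

where all entries of $\mathbf n''$ are at most 4 and $d\in\{q,8-q\}$. For $d=q$, this was proved under (a). For $d=8-q$, we have $d\le4\le p$, and it follows from (3.3) and Lemma 5.2(i) with $K=4$. □

**COROLLARY 5.5.** *For real tensors of every order $m\ge2$,*

$$\mathrm{App}(3,\dots,3)=\sqrt{\frac4{3^m+2+(-1)^m}},\qquad\mathrm{App}(7,\dots,7)=\sqrt{\frac8{7^m+4+3(-1)^m}}.$$

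*In both cases the maximal orthogonal rank equals $\mathrm{App}^{-2}$.*

*Proof.* Let $n\in\{3,7\}$. Theorem 5.4(b) applies. Let $\chi$ run over the characters of the group $(\{0,\dots,n\},\oplus)$. Orthogonality of characters gives

$$N(n,\dots,n)=\frac1{n+1}\sum_\chi\Big(\sum_{i=0}^{n-1}\chi(i)\Big)^m.$$

The inner sum is $n$ for the trivial character and $-\chi(n)$ for the others. Among the others, it equals $1$ for $(n+1)/2$ characters and $-1$ for $(n-1)/2$. The formulas follow. □

## 6. Numerical examples.

The table compares the upper bound for $\mathrm{App}^{-2}$ given by (1.1) with the exact value $N$. The values are obtained from Lemma 5.2 and Corollary 5.5.

| Real format | Bound from (1.1) | Exact $\mathrm{App}^{-2}$ | Case of Theorem 5.4 |
|---|---|---|---|
| $2\times3\times3\times3\times3$ | 54 | 41 | (a) |
| $3\times\cdots\times3$, order 5 | 81 | 61 | (a) |
| $3\times\cdots\times3$, order 7 | 729 | 547 | (a) |
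| $3\times3\times5\times5$ | 45 | 39 | (a) |
| $3\times3\times6\times6$ | 54 | 46 | (a) |
| $5\times6\times7\times7$ | 210 | 185 | (b) |
| $7\times\cdots\times7$, order 5 | 2401 | 2101 | (b) |
| $7\times7\times9\times9$ | 441 | 399 | (c) |

In each of these spaces, $k$ greedy rank-one updates leave a relative residual of at most $(1-1/N)^{k/2}$. The tensor of Proposition 5.1 attains this bound for $k=1$.

## 7. Three open questions.

The arguments above leave the following questions unanswered.

1. Is $\mathrm{App}=1/\sqrt N$ for all real formats, of every order, in which all but two dimensions are at most 8? In particular, does this hold for $5\times\cdots\times5$ and $6\times\cdots\times6$ tensors of every order? Proposition 5.1 gives one inequality.
2. In Theorem 5.4 with $p=q\equiv2\pmod4$, is the maximal orthogonal rank always $N$? The proof of Theorem 4.2 estimates a trace and does not produce a decomposition.
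3. For real $n\times\cdots\times n$ tensors of order $m$, what is the limit of $n^m\mathrm{App}^2$ as $m\to\infty$ for general $n$? By Corollary 5.5, it is 4 for $n=3$ and 8 for $n=7$.
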